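# Optimal Energy-Delay Product Schedules with Discrete Speeds: Clique-Hardness and a Quasi-Polynomial Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider preemptively scheduling jobs with release times on a processor with finitely many speeds so as to minimize the energy-delay product $\mathcal Q^\sigma\times\mathcal E$. Here $\mathcal Q$ is fractional weighted delay, $\mathcal E$ is energy, and $\sigma>0$ is a fixed rational. The sum of these two quantities can be minimized in polynomial time. We prove that the product cannot, unless FPT = W[1], even on the processor with speeds 1, 2, 3 and power $s^3$. We also prove that for any fixed number of speeds the product can be minimized in time $n^{O(\log n)}$ times a polynomial in the input length, and in polynomial time for two speeds. Thus the three-speed problem is neither in P nor NP-hard, provided that FPT ≠ W[1] and that NP does not have quasi-polynomial algorithms. An exponent $o(\log n)$ would give an $N^{o(\log N)}$ algorithm for finding cliques of size $\log N$ in $N$-vertex graphs.**

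***Keywords*—scheduling; speed scaling; energy-delay product; quasi-polynomial time**

## 1. Introduction

To rank a fast design against a frugal one, an engineer needs a single number. Theoreticians usually add the delay to a multiple of the energy. Computer architects usually multiply the two [2], since a product needs no exchange rate between seconds and joules. It is natural to ask whether this choice affects our ability to find the best schedule.

Barcelo, Cole, Letsios, Nugent and Pruhs [1] compared the two objectives on a speed scalable processor, with fractional weighted delay $\mathcal Q$ as the quality of service measure. They showed that the schedule minimizing $\mathcal Q+\beta\mathcal E$ is essentially unique and depends continuously on the price $\beta$ of energy. For the product $\mathcal Q^\sigma\times\mathcal E$ they found a two-job instance with several local optima, whose global optimum jumps as $\sigma$ varies. They concluded that the sum is probably the better objective for theory. Polynomial time algorithms for the sum followed [5], [6]. To our knowledge, the complexity of the product has remained open.

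We show that with discrete speeds the product is harder than the sum, but only by a quasi-polynomial amount, under standard assumptions. Throughout, $\sigma>0$ is a fixed rational and OPT is the infimum of $\mathcal Q^\sigma\mathcal E$ over feasible schedules. The *cubic processor* has speeds 1, 2, 3, power $s^3$, and no static power.

**Theorem 1.** *Given an $N$-vertex graph and an integer $M$, one can construct in time $(5^MN)^{O(1)}$ an instance with $O(5^MN^2)$ jobs for the cubic processor, and a rational $B$, such that $\mathrm{OPT}<B$ if the graph has a clique of size $M$, and $\mathrm{OPT}>B$ otherwise.*

**Theorem 2.** *Consider instances of length $L$ with $n\ge2$ jobs and $k$ speeds. In time $n^{O(k\log n)}(L+b)^{O(1)}$ one can decide whether OPT is at most a given rational, and find a schedule within a factor $1+2^{-b}$ of OPT. If $k\le2$, time $(L+b)^{O(1)}$ suffices.*

For the decision problem on the cubic processor, these theorems have three consequences.

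- A polynomial time algorithm would solve Clique in time $2^{O(M)}N^{O(1)}$. As Clique is W[1]-complete [15], this would give FPT = W[1].
- An $L^{o(\log L)}$ algorithm would find cliques of size $\lceil\log N\rceil$ in time $N^{o(\log N)}$. We know of no such algorithm for this much studied problem [16].
- If the problem is NP-hard, then all of NP can be solved in quasi-polynomial time.

The hardness holds for every $\sigma$, including the common choices $\sigma=1$ and $\sigma=2$. It uses numbers of high precision, so it concerns exact optimization and does not exclude approximation schemes.

Minimizing the product amounts to searching over all prices $\beta$ (Section 3). In Section 4 we build an instance that reads the digits of $\beta$ as a list of $M$ vertices and pays a small penalty for each missing edge. The difficulty is to make all other contributions to the objective cancel, using only convex costs that jobs can simulate. In Section 5 we show that the search over $\beta$ can always be completed in quasi-polynomial time.

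### 1.1. Related Results

Trade-offs between delay and energy were introduced in [3], [4]. For fractional weighted delay plus energy, [5] gave a combinatorial polynomial time algorithm for discrete speeds, and [6] treated continuous speeds. For integer delay, the budget and sum versions are NP-hard unless both weights and sizes are uniform [6], [7]. That hardness comes from choosing the order of the jobs. In our setting highest density first is always optimal, and only the speeds are in question.

Matsui [8] showed that minimizing a product of two linear functions over a general polytope is NP-hard. We borrow his idea of making many candidate solutions tangent to one parabola. Such products have an approximation scheme [9]. Enumerating a trade-off curve to optimize a nonlinear objective is a standard method; see [10] for shortest paths.

Parametric shortest paths have $n^{\Theta(\log n)}$ breakpoints in the worst case. The upper bound is due to Gusfield [11], and the lower bound to Carstensen [12]; see also [13], [14]. Our recursion on digits is modeled on the lower bound, and our halving argument on the upper bound. Neither applies directly, since the cost of a schedule is a convex function of real variables and not the length of a path in a graph.

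We do not assume the Exponential Time Hypothesis, which [17] reports to have been refuted.

## 2. Preliminaries

Job $j$ has release time $r_j\ge0$, work $p_j>0$, weight $w_j>0$, and density $d_j=w_j/p_j$. The processor has speeds $0=s_0<s_1<\dots<s_k$ and dynamic power $P(s_l)$, with $P(0)=0$. As usual we assume that the slopes
$$\theta_l=\frac{P(s_l)-P(s_{l-1})}{s_l-s_{l-1}}$$
are positive and increasing. For the cubic processor they are $1,7,19$.

As in [1], the input includes a time $T$ by which all jobs must finish, and a static energy $E_0\ge0$. All data are rational, and we assume that a feasible schedule exists. A schedule runs a released job $j(t)$ at speed $s(t)$ at each time $t$. Its fractional weighted delay and its energy are
$$\mathcal Q=\int_0^T s(t)\,d_{j(t)}\,(t-r_{j(t)})\,dt,\qquad \mathcal E=E_0+\int_0^TP(s(t))\,dt .$$
Let $V(\beta)$ be the infimum of $\mathcal Q+\beta\mathcal E$. The instances of Theorem 1 have $E_0=0$, and the theorem remains true if $T$ is increased arbitrarily.

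The *grid points* are $0$, $T$ and the release times. A *slab* is the interval between two consecutive grid points. We identify schedules that agree almost everywhere, and write $z_+=\max(z,0)$.

## 3. Characterizing the Optimal Schedule

This section restates the optimality conditions of [1], [5] in the form that we need, and relates the two objectives.

A *line* for job $j$ is a function $\ell_j(t)=\alpha_j-d_jt$, present for $t\ge r_j$. It is $\beta$ times the hypopower function of [1]. Let $u(t)$ be the height of the highest line present. The schedule *induced* by the lines at price $\beta$ runs the job with the highest line. It uses speed $s_l$, where $l$ is the number of *levels* $\beta\theta_1,\dots,\beta\theta_k$ strictly below $u(t)$.

For any lines and any feasible schedule, the equation $d_j(t-r_j)=\ell_j(r_j)-\ell_j(t)$ gives
$$\mathcal Q+\beta\mathcal E=\beta E_0+\sum_jp_j\ell_j(r_j)-\int_0^T\Big(s(t)\ell_{j(t)}(t)-\beta P(s(t))\Big)dt. \tag{1}$$
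The choice made by the induced schedule maximizes the integrand. The *loss* of a schedule at time $t$ is the amount by which it falls short of this maximum. Comparing (1) for two schedules gives the following.

**Lemma 1.** *If a feasible schedule has total loss $\Gamma$ with respect to some lines, then $\mathcal Q+\beta\mathcal E-\Gamma\le V(\beta)\le\mathcal Q+\beta\mathcal E$.*

**Lemma 2.** *$V(\beta)$ is the value of a convex quadratic program of polynomial size, in which $\beta$ appears only in the linear part of the objective. If the densities are distinct, then the optimal schedule for each $\beta>0$ is unique, is induced by lines, and can be computed in polynomial time.*

*Proof:* View the processor as $k$ layers, where layer $l$ does $s_l-s_{l-1}$ work per unit time and uses energy $\theta_l$ per unit of work. Relax the problem by letting the layers run jobs independently. Within a slab, each layer should run its jobs from the start of the slab in order of decreasing density. Number the jobs in this order, and let $x_j$ be the time that one layer spends on $j$ in one slab. Its cost there is linear in $x$, apart from the convex term
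$$\tfrac12(s_l-s_{l-1})\sum_j(d_j-d_{j+1})(x_1+\dots+x_j)^2,\qquad d_{n+1}=0 .$$
So the relaxation is a convex quadratic program, and can be solved exactly in polynomial time [18].

Take the Lagrange multiplier of the work constraint of job $j$ as $\ell_j(r_j)$. An optimal solution minimizes the Lagrangian. If the densities are distinct, the only minimizer has each layer $l$ run the highest line whenever it is above $\beta\theta_l$. This is the induced schedule, so the relaxation is exact. For equal densities the two values agree by continuity. ■

**Lemma 3.** *Let $c_\sigma=(\sigma+1)^{\sigma+1}/\sigma^\sigma$. Then $c_\sigma\mathrm{OPT}=\min_{\beta>0}V(\beta)^{\sigma+1}/\beta$. A schedule that is optimal for the sum at a minimizing $\beta$ is optimal for the product, and satisfies $\mathcal Q=\sigma\beta\mathcal E$.*

*Proof:* For a fixed schedule, $(\mathcal Q+\beta\mathcal E)^{\sigma+1}/\beta$ has minimum $c_\sigma\mathcal Q^\sigma\mathcal E$, attained only at $\beta=\mathcal Q/(\sigma\mathcal E)$. Exchange the two minimizations. The minimum over $\beta$ exists because $\mathcal Q$ and $\mathcal E$ are bounded away from zero. ■

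## 4. The Product Objective Is Hard

In Section 4.1 we encode cliques in a parametric flow problem on a tree. In Section 4.2 we simulate this problem with jobs. In Section 4.3 we add three jobs that force the best price into the range where the simulation is valid.

### 4.1. Reading a Clique from the Price

A *comb* consists of a directed path, the *spine*, together with one edge into each spine node from a separate *terminal*. Terminal $i$ has a *rate* $c_i\in[-\frac13,\frac13]$. Each edge has a convex piecewise linear cost, defined on a closed bounded interval that contains $0$. A *flow* assigns each edge a number in its interval and is conserved at the spine nodes. Writing $y_i$ for the flow out of terminal $i$, let
$$U(\lambda)=\min_{\text{flows}}\Big(\text{total cost}-\lambda\sum_ic_iy_i\Big).$$
The function $U$ is concave. By linear programming duality, a flow is optimal if and only if there are node potentials $\pi$, equal to $\lambda c_i$ at terminal $i$, such that on every edge
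$$\pi_{\rm tail}-\pi_{\rm head}\ \text{ is a subgradient of the cost at the flow.} \tag{2}$$

**Lemma 4.** *Given a graph on $N\ge2$ vertices and $M\ge2$, one can construct in time $(5^MN)^{O(1)}$ a number $\delta>0$ and a comb with $O(5^M)$ edges, each with at most $N^2$ linear pieces, with the following property. If the graph has an $M$-clique, then $U(\lambda)+\lambda^2=0$ for some $\lambda\in[0,1]$. Otherwise $U(\lambda)+\lambda^2\ge\delta$ for all real $\lambda$.*

*Proof:* Name the vertices $0,\dots,N-1$. Let $\mathrm{bad}(z,z')$ be $0$ if $zz'$ is an edge and $1$ otherwise. Put
$$K=100M^2N5^M,\qquad \xi_l=K^{-l},\qquad \delta=\xi_M^4/K .$$
For $D\in\{0,\dots,N-1\}^M$ let $X_m=\sum_{l\le m}\xi_l^2D_l$, $X=X_M$, and $\mathrm{bad}(D)=\sum_{l<m}\mathrm{bad}(D_l,D_m)$.

*The layout.* For signs $\chi=\pm1$ and $l<m\le M$, define words recursively by
$$\mathrm{Loop}_l(m,\chi)=\mathrm{Step}(l,\chi)\ \mathrm{Toll}(l,m,\chi)\ \mathrm{Step}(l,-\chi),$$
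$$\mathrm{Step}(m,\chi)=\mathrm{Loop}_{m-1}(m,-\chi)\cdots\mathrm{Loop}_1(m,-\chi)\ \mathrm{Feed}(m,\chi)\ \mathrm{Loop}_1(m,\chi)\cdots\mathrm{Loop}_{m-1}(m,\chi).$$
The comb is given by the word
$$\mathrm{Step}(1,1)\,\mathrm{Step}(1,-1)\cdots\mathrm{Step}(M,1)\,\mathrm{Step}(M,-1).$$
Each Feed is a spine node with its terminal edge. Each Toll is the spine edge between the two adjacent Feeds. We append a last spine node whose terminal has rate $0$. Its terminal edge, and all spine edges that are not Tolls, have cost $0$ on $[-1,1]$.

The number $n_m$ of occurrences of $\mathrm{Step}(m,\pm1)$ satisfies $n_m=2+4\sum_{m'>m}n_{m'}$. Hence $n_m=2\cdot5^{M-m}$. Let $\omega_m=1/n_m$.

*The costs.* $\mathrm{Feed}(m,\chi)$ has rate $2\chi\omega_m\xi_m$ and allows the flows $\chi\xi_mz$ with $0\le z\le N-1$. Its cost interpolates the values $\omega_m(1-e_m)\xi_m^4z^2$ at integers $z$, where
$$e_m=2\sum_{m'>m}\xi_{m'}/\xi_m+(m-1)\delta/\xi_m^4\le (M+4)/K .$$
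$\mathrm{Toll}(l,m,\chi)$ has, on $[-1,1]$, the cost
$$\varphi(x)=\omega_m\xi_m\xi_l^2\max_{z\in\{0,\dots,N-1\}}(2z\chi x-\xi_lz^2).$$

For each $l<m$ we modify one toll, namely $\mathrm{Toll}(l,m,1)$ in the top-level $\mathrm{Step}(m,1)$. We call it a *check*. Its new cost interpolates the values $\varphi+\delta\,(z'^2+\mathrm{bad}(z,z'))$ at the $N^2$ points $\xi_lz+\xi_mz'$, where $z,z'\in\{0,\dots,N-1\}$.

This cost is convex. On the group of points with a fixed $z$, the function $\varphi$ is linear, and $z'^2+\mathrm{bad}(z,z')$ has nonnegative second differences. Between two consecutive groups, the chord of $\varphi$ has a slope that differs from the slopes of both groups by at least $\frac23\omega_m\xi_m\xi_l^2$. The added term changes each slope by at most $2N\delta/\xi_m\le2N\xi_M^3/K$, which is less than half of this difference.

*The flow of $D$.* Let every $\mathrm{Feed}(m,\chi)$ carry $\chi\xi_mD_m$. A Loop then adds nothing to the spine flow, and $\mathrm{Step}(m,\chi)$ adds $\chi\xi_mD_m$. The last terminal edge carries $0$.

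The flow $a$ entering $\mathrm{Loop}_l(m,\chi)$ is a signed sum of terms $\xi_{l'}D_{l'}$ with distinct $l'\ge m$, so $|a|<\xi_l/2$. Its toll carries $\chi\xi_lD_l+a$. At this point $\varphi$ has
$$\text{value }\ \omega_m\xi_m\xi_l^2(\xi_lD_l^2+2\chi aD_l)\qquad\text{and slope }\ 2\chi\omega_m\xi_m\xi_l^2D_l. \tag{3}$$
The check for $l<m$ carries exactly $\xi_lD_l+\xi_mD_m$.

The two $\mathrm{Loop}_l$'s of a $\mathrm{Step}(m,\chi)$ have opposite signs, and the flows entering them differ by $\chi\xi_mD_m$. So their values in (3) sum to $2\omega_m\xi_m\xi_l^2(\xi_lD_l^2+\xi_mD_lD_m)$. Adding over the whole comb, the cost is
$$\sum_m(1-e_m)\xi_m^4D_m^2+\sum_{l<m}\big(2\xi_m\xi_l^3D_l^2+2\xi_l^2\xi_m^2D_lD_m+\delta D_m^2\big)+\delta\,\mathrm{bad}(D).$$
By the choice of $e_m$, this equals $X^2+\delta\,\mathrm{bad}(D)$. Also $\sum_ic_iy_i=2X$. Hence, whenever the flow of $D$ is optimal,
$$U(\lambda)+\lambda^2=(\lambda-X)^2+\delta\,\mathrm{bad}(D). \tag{4}$$

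*Optimality.* Say that $\lambda$ *reads* $D$ if for every $m$,

- $\lambda-X_m\le\xi_m^2/3$ unless $D_m=N-1$, and
- $\lambda-X_m\ge-\xi_m^2/3$ unless $D_m=0$.

We claim that the flow of $D$ is then optimal. On each toll choose as subgradient the slope in (3). On a check, choose instead the slope of an adjacent piece within the same group. Let the potential of a spine node be the sum of the chosen slopes of all later tolls. It remains to verify (2) at each $\mathrm{Feed}(m,\chi)$.

The slopes (3) within any complete Step sum to zero. The later tolls in the Feed's own Step therefore contribute $2\chi\omega_m\xi_mX_{m-1}$.

Now consider an enclosing $\mathrm{Step}(m',\cdot)$ with $m'>m$. The Feed lies in one of its loops $\mathrm{Loop}_l$, with $l\ge m$. By the order of the loops, the two tolls $\mathrm{Toll}(l',m',\pm1)$ of this Step with $l'<l$ are both earlier than the Feed or both later. So they contribute nothing. Each of the fewer than $M$ uncancelled tolls has $l'\ge m$, and so has slope at most $2N\xi_m^3/K$ in absolute value.

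There are fewer than $M$ enclosing Steps and fewer than $M^2$ checks. The total error is thus at most $4M^2N\xi_m^3/K\le0.08\,\omega_m\xi_m^3$. Therefore
$$\chi(\pi_{\rm tail}-\pi_{\rm head})=\omega_m\xi_m^3\big(2D_m+2(\lambda-X_m)/\xi_m^2+\vartheta\big),\qquad|\vartheta|\le0.08 .$$
Condition (2) requires the bracket to be at most $(1-e_m)(2D_m+1)$ unless $D_m=N-1$, and at least $(1-e_m)(2D_m-1)$ unless $D_m=0$. Both hold because $\frac23+0.08+2Ne_m<1$. This proves the claim.

*Conclusion.* The number $X(D)\in[0,1]$ reads $D$. So (4) settles the case in which there is a clique.

Suppose that there is none. Then (4) is at least $\delta$ whenever $\lambda$ reads some $D$. This covers all $\lambda$ below the smallest $X(D)$ or above the largest. Let $D,D'$ be lexicographically consecutive, and first differ at position $m$. Then $X(D')=X_m(D)+\xi_m^2$. The later digits of $D$ are all $N-1$, and those of $D'$ are all $0$. Hence every $\lambda\in[X(D),X_m(D)+\xi_m^2/3]$ reads $D$, and every $\lambda\in[X(D')-\xi_m^2/3,X(D')]$ reads $D'$.

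The remaining interval has length $\xi_m^2/3$. At its ends, (4) is at least $\xi_m^4/16$. Since $U$ is concave, inside this interval $U(\lambda)+\lambda^2\ge\xi_m^4/16-\xi_m^4/36\ge\delta$. ■

### 4.2. Simulating a Comb by Jobs

Each node of the comb becomes a job, and its potential becomes the height of the job's line. Two adjacent jobs compete for short time slots near the point where their lines cross. The flow on an edge is the amount of slot time that passes from one job to the other. From now on we use the cubic processor and write $h=\beta-1$.

**Lemma 5.** *For any comb one can compute in polynomial time rationals $C\ge1$ and $h_0\in(0,\frac12]$ with the following property. For each rational $0<\zeta\le1/C$ one can construct in polynomial time a set of jobs and a quadratic polynomial $q$, with coefficients at most $C$ in absolute value, such that*
$$|V(\beta)-q(\beta)-\zeta^5U(\lambda)|\le C\zeta^6\qquad\text{whenever }h=-\zeta^2\lambda\text{ and }|h|\le h_0 .$$
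*There are $O(1)$ jobs per edge and per linear piece. The bound holds for every $T$ above a computable value.*

*Proof:* Put $\nu=\zeta^2$ and $\varepsilon=\zeta^3$. Constants hidden by $O(\cdot)$ in this proof are bounded by explicit expressions in the data of the comb, of polynomial bit length. They do not depend on $\zeta$ or $\lambda$. We take $C$ larger than all of them.

Number the spine nodes $1,\dots,\mu$ backwards, so that spine edges go from $i$ to $i-1$. Let $\eta=1/(100\mu^2)$ and $h_0=\eta/100$.

*The jobs.* We first give the jobs *base lines*.

- Spine job $i$ has release time $20(i-1)$ and density $i\eta$. Its base line is given by $L_1(t)=3-\eta t$ and $L_i(t)=L_{i-1}(t)+\eta(21\mu+1-i-t)$. On $[0,21\mu]$ these lines stay within $0.21$ of $3$. Until time $20\mu+1$ the most recently released one is highest. Then job $i$ hands over to job $i-1$ at time $21\mu+1-i$.
- Terminal $i$ has two jobs $A_i$ and $B_i$, both released at time $20(i-1)+1$. Let $\rho_i=3-c_i$. Job $A_i$ has density $1$. Job $B_i$ has the density $g_i\in[2,3]$ defined by $\rho_i(1+3g_i)=24$. The base line of $B_i$ starts at height $20$, and crosses that of $A_i$ at height $13$. The line of $A_i$ then crosses $L_i$ before time $20i-5$. Job $A_i$ represents the terminal.
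- A closing job has release time $21\mu$, density $\eta/2$ and work $8/\eta$. At price $\beta$ its line falls from $\beta+4$ to $\beta$ while it runs at speed 1.

For each edge, the job $v$ of the tail is denser than the job $w$ of the head. Let $t_e$ be the time at which their base lines cross. The *window* of the edge is $[t_e-\frac14,t_e+\frac14]$. The windows are disjoint.

For each linear piece of the cost, of length $l$ and slope $z$, place a *slot* of length $\varepsilon l$ starting at time $t_e+\nu z/(d_v-d_w)$. For small $\zeta$ the slots are disjoint and lie inside the window. For each remaining maximal interval of the window, add a *post*. This is a job of density $4$, released at the start of the interval, whose work equals the length of the interval.

A flow divides the slots as follows. If the edge has interval $[y^-,y^+]$ and flow $y$, then $v$ gets the first $\varepsilon(y-y^-)$ units of slot time, and $w$ gets the rest.

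The work of each spine job, each $A_i$ and each $B_i$ is defined as the sum of two amounts. The first is the work that it receives in $[0,21\mu]$, outside the windows, in the schedule induced by the base lines at price $1$. The second is its slot time under the zero flow.

*The lines at price $\beta$.* Take an optimal flow for $\lambda$, and potentials $\pi$ satisfying (2). We may assume that $|\pi|\le|\lambda|/3+O(1)$. Indeed, any gap between potentials outside $[-|\lambda|/3,|\lambda|/3]$ can be shortened to the largest absolute slope without violating (2). Shift the base lines as follows:

- raise spine job $i$ by $10h+\nu\pi_i$;
- raise $A_i$ by $(7+\rho_i)h=10h+\nu\lambda c_i$;
- raise $B_i$ by $(19-\rho_ig_i)h$.

The shifts are so small that the crossing of each edge stays in its window. Give each post the line that meets the envelope of the other jobs at the end of its interval. This line is highest during the interval and never afterwards, and it stays between the levels $\beta$ and $7\beta$ during the interval.

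Outside the windows, only three switching times per terminal move:

- the switch of $B_i$ from speed 3 to speed 2 moves by $-\rho_ih$;
- the handover from $B_i$ to $A_i$, at speed 2, moves by $(12-\rho_i(g_i+1))h/(g_i-1)=\rho_ih/2$;
- the switch of $A_i$ from speed 2 to speed 1 moves by $\rho_ih$.

These moves cancel in the work of both jobs. So every job receives the same work outside the windows as at price 1.

*A nearly optimal schedule.* Follow the induced schedule outside the slots. Divide the slots according to the optimal flow, and run them at speed 1. By conservation, every spine job gets exactly its work. Job $A_i$ gets $\varepsilon y_i$ too much. We correct this by moving its switch from speed 2 to speed 1 earlier by $\varepsilon y_i$. The schedule is now feasible.

In a slot of slope $z$ we have $\ell_v-\ell_w=\nu(\pi_v-\pi_w-z)+O(\varepsilon)$. By (2), the loss there is $O(\varepsilon)$. The loss is also $O(\varepsilon)$ where a switch was moved, and it is zero elsewhere. These times have total length $O(\varepsilon)$. By Lemma 1, the schedule costs $V(\beta)+O(\varepsilon^2)$.

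*Its cost.* We evaluate (1) with different lines. Raise the spine lines by $10h$ only, give the posts any fixed lines, and keep the other lines.

The sum in (1) is affine in $\beta$. Outside the windows, before the corrections, the integral is quadratic in $\beta$ and does not depend on the flow. The corrections change it by $O(\varepsilon^2)$, since speeds 1 and 2 give the same integrand at the switch. The posts contribute an affine function of $\beta$, and so would the slots if they were all given to the heads.

Giving a unit of time in a slot of slope $z$ to the tail adds $\nu z+O(\varepsilon)$ on a spine edge. It adds $\nu(z-\lambda c_i)+O(\varepsilon)$ on the edge of terminal $i$. Summing over the slots gives $\varepsilon\nu U(\lambda)+O(\varepsilon^2)$, plus terms that involve only the endpoints $y^-$ and are affine in $\beta$. Let $q$ collect all the affine and quadratic terms. ■

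### 4.3. Fixing the Range of the Price

Let $\gamma=1/(\sigma+1)$. By Lemma 3 we must compare $V(\beta)$ with multiples of $\beta^\gamma$. Let
$$\tau(\beta)=1+\gamma h-\tfrac12\gamma(1-\gamma)h^2$$
be the second-order Taylor polynomial of $\beta^\gamma$ at $1$. For $0\le\beta\le1$, the binomial series gives
$$\tfrac16\gamma(1-\gamma)(2-\gamma)|h|^3\le\tau(\beta)-\beta^\gamma\le|h|^3. \tag{5}$$

Consider one job alone, with work $p$ and weight $w$. When a fraction $\phi$ of it remains, a unit of work costs $\min_{s\in\{1,2,3\}}(w\phi/s+\beta s^2)$. Integrating over $\phi$, its optimal cost is $p\,v_w(\beta)$, where
$$v_w(\beta)=\frac w2+\beta-\frac{(w-6\beta)_+^2}{4w}-\frac{(w-30\beta)_+^2}{12w}.$$

**Lemma 6.** *There are positive rationals $w_1\le\frac65$, $w_2=6$, $w_3\ge60$, $p_1,p_2,p_3$ and $c$, depending only on $\sigma$, with the following properties. On $[\frac15,1]$ the functions $v_{w_i}$ form a basis of the quadratic polynomials. The function $G=\sum_ip_iv_{w_i}$ satisfies*

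1. *$G=\tau$ on $[\frac15,1]$;*
2. *$G(\beta)-\beta^\gamma\ge ch^2$ on $[1,2]$;*
3. *$G(\beta)\ge(1+c\min(|h|^3,1))\,\beta^\gamma$ for all $\beta>0$.*

*Proof:* Let $w_1\to0$ and $w_3\to\infty$. Then $v_{w_1}\to\beta$ and $6v_{w_3}/w_3\to1$, uniformly on bounded intervals. On $[\frac15,1]$ we have $v_6=\frac32+4\beta-\frac32\beta^2$. So the three functions eventually form a basis. The coefficients determined by property 1 satisfy
$$p_1\to\gamma(2+\gamma)/3,\qquad p_2\to\gamma(1-\gamma)/3,\qquad p_3w_3/6\to(1-\gamma)^2 ,$$
and are eventually positive.

For $\beta\ge1$ the limit of $G$ is $1+\gamma h$, which exceeds $\beta^\gamma$ when $\beta>1$. For $\beta\le1$ the limit is $\tau-\frac16\gamma(1-\gamma)(1-5\beta)_+^2$. Since $(1-5\beta)_+^2\le(1-\beta)^3$, inequality (5) shows that this exceeds $\beta^\gamma$ by at least $\frac16\gamma(1-\gamma)^2|h|^3$.

On $[1,2]$ we have $G=\tau+\frac32p_2h^2=1+\gamma h+o(1)h^2$, which gives property 2. Property 3 holds on $[\frac15,2]$ by (5) and properties 1 and 2. It holds above some constant $\beta_1$ because $G\ge p_1\beta$. It holds on $(0,\frac15]$ and $[2,\beta_1]$ by uniform convergence. ■

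*Proof of Theorem 1:* We may assume $M,N\ge2$. Take the comb of Lemma 4 and the jobs of Lemma 5. Let $\Delta_1,\Delta_2,\Delta_3$ be defined by
$$\sum_i\Delta_iv_{w_i}(\beta)=\zeta h^2-q(\beta)\qquad\text{on }[\tfrac15,1].$$
On $[1,2]$ the same equation holds with $\frac32\Delta_2h^2$ added on the right. We have $|\Delta_i|\le C'p_i$ for some $C'=O(C)$ that does not depend on $\zeta$. Choose an integer $\Lambda$ such that
$$\Lambda c\ge\tfrac32C'p_2\qquad\text{and}\qquad(\Lambda-C')(1+ch_0^3)\ge\Lambda+1 .$$

Add three jobs with weights $w_i$ and work $\Lambda p_i+\Delta_i$. Release them after the other jobs, so far apart that each can run alone at speed 1, and take $T$ later still. For every $\beta$, the value $V(\beta)$ of the whole instance is at least the sum of the values of its four parts. For $|h|\le h_0$, the schedule of Lemma 5 and the optimal schedules of the three jobs can be used together.

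If $|h|\ge h_0$, then
$$V(\beta)\ge(\Lambda-C')G(\beta)\ge(\Lambda+1)\beta^\gamma .$$
If $|h|\le h_0$, write $h=-\zeta^2\lambda$, so that $\zeta h^2=\zeta^5\lambda^2$. Then
$$\Big|V(\beta)-\Lambda G(\beta)-\tfrac32\Delta_2h_+^2-\zeta^5\big(U(\lambda)+\lambda^2\big)\Big|\le C\zeta^6 .$$
Moreover, $\Lambda G(\beta)+\frac32\Delta_2h_+^2\ge\Lambda\beta^\gamma$ in this range.

Choose $\zeta$ with $\zeta^2\le h_0$ and $\zeta\le\delta/(16(\Lambda+C))$. If there is no clique, Lemma 4 gives
$$V(\beta)/\beta^\gamma\ge\Lambda+\delta\zeta^5/4\qquad\text{for all }\beta>0.$$
If there is a clique, take the $\lambda\in[0,1]$ of Lemma 4. Then $-\zeta^2\le h\le0$, and (5) gives
$$V(\beta)/\beta^\gamma\le\Lambda+2(\Lambda+C)\zeta^6\le\Lambda+\delta\zeta^5/8 .$$
By Lemma 3, a rational $B$ of polynomial length separates the two cases. ■

## 5. Applying the Homotopic Approach

We now follow the optimal sum schedule through all prices. In Sections 5.1 and 5.2 we show that, at one price, a piece of a schedule can have only polynomially many forms when $k$ is fixed. In Section 5.3 we combine such pieces in $O(\log n)$ rounds. Section 5.4 gives the algorithm.

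Until Section 5.4 we assume $d_1>\dots>d_n$. We add an *idle job* $n+1$ with release time and density $0$. In an optimal schedule its line is the constant $\beta\theta_1$.

### 5.1. Frames and States

A *frame* consists of a job $f$, called the *floor*, grid points $b\le g\le e$, and a set $S$ of jobs that are denser than $f$ and are released in $[b,e)$.

A *state* of the frame at price $\beta$ consists of a number $x\in[g,e]$ and lines for $S\cup\{f\}$. The interval $[g,x]$ is the *hole*, and the rest of $[b,e]$ is *available*. We require that some line be present at every available time. We also require that, in the schedule induced on the available time, each job of $S$ runs only at positive speeds and receives exactly its work. The floor may receive any amount of work.

The *pattern* of a state lists, for each slab, the (job, speed) pairs that are used for a positive time, and whether the hole meets the interior of the slab. An optimal schedule is a state of the *root frame*, which has floor $n+1$, all $n$ jobs, $b=0$ and $g=e=T$.

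Let $C_i$ be the completion time of $i\in S$. A released job is *pending* until it completes. We use two simple facts.

First, a pending job will be highest at some later time, so its line is above the lines of all less dense released jobs. Hence a state always runs the densest pending job of $S$, or the floor if there is none. In each slab a job has at most one run, in which it uses consecutive speeds in decreasing order.

Second, the states of one frame with one pattern form a convex set, with $\beta$ and the switching times included as coordinates. Indeed, the conditions are linear work equations, together with linear comparisons of lines and levels at the ends of the pieces.

A time $t$ is *$j$-clear* if no job $i\le j$ of $S$ has $r_i<t<C_i$. The next two lemmas compare two states of one frame at one price. Primes refer to the second state.

**Lemma 7.** *Let $t$ be $j$-clear in the second state, and let $t^-\le t$ be the last $j$-clear time of the first. Suppose that every time in $[t^-,t]$ that is available in the second state is available in the first. Then every job $i\le j$ with $r_i<t<C_i$ has $\alpha_i<\alpha_i'$.*

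*Proof:* Let $H$ be the set of jobs $i\le j$ of $S$ that are released in $[t^-,t)$ and have $\alpha_i\ge\alpha'_i$. Suppose that the second state runs $i\in H$ at some time in $[t^-,t]$. The first state then runs a job $i^*\le j$ released in $[t^-,t)$, and at that time $\ell_{i^*}\ge\ell_i\ge\ell'_i\ge\ell'_{i^*}$. So $i^*\in H$, and it runs at least as fast. The second state finishes $H$ by time $t$, and hence so does the first. ■

Suppose that $\alpha_j\ge\alpha_j'$. Lemma 7 has two consequences, each subject to its hypothesis on available times.

- **(a)** $C_j\le C_j'$. To see this, take $t=C'_j$.
- **(b)** If the second state runs $j$ at time $t$, then no denser job is pending at $t$ in the first. By the lemma for $j-1$, such a job $i$ would have $\ell_i(t)<\ell_i'(t)\le\ell'_j(t)\le\ell_j(t)$, which is impossible for a pending job.

**Lemma 8.** *Let $\alpha_j\ge\alpha'_j$, and let $I$ be an interval in which the two states have the same available times. Let $J$ be the set of jobs of $S$ that are denser than $j$ and are released in $I$, excluding its right end. Suppose that both states finish $J$ within $I$, and that the second runs only $J\cup\{j\}$ in $I$. Let $H=\{i:\alpha_i<\alpha'_i\}$. Then the two states schedule $H\cap J$ identically, and the first does no work on $H\setminus J$ in $I$.*

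*Proof:* Whenever the first state runs $i\in H$ in $I$, the second runs a job $i^*$ with $\ell'_{i^*}\ge\ell'_i>\ell_i\ge\ell_{i^*}$. So $i^*\in H\cap J$, and it runs at least as fast. Both states do the same total work on $H\cap J$ in $I$. Hence they use the same times and speeds for this set, and the first does no other work on $H$. Both order the set by density. ■

**Lemma 9.** *Fix a frame, a price and $x$. Then $\alpha_f$ determines the pattern, and the pattern changes $O(n^2k)$ times as $\alpha_f$ increases.*

*Proof:* Take two states with $\alpha_f\ge\alpha'_f$. By Lemma 8, each job $i$ either is scheduled identically or has $\alpha_i\ge\alpha'_i$. In the latter case, (a) gives $C_i\le C'_i$, where we put $C_f=e$. By (b), the first state runs $i$ at every time before $C_i$ at which the second does.

Fix a job $i$ and a slab. As $\alpha_f$ increases, the run of $i$ in this slab can appear once. It disappears only when $C_i$ moves to the start of the slab or earlier, and then it cannot return. While the run exists, both of its ends move weakly earlier, so its first and last speeds weakly increase. This allows $O(k)$ changes for each job and slab. If $\alpha_f=\alpha'_f$, apply the argument in both directions. ■

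### 5.2. Letting the Hole Vary

When $x$ also varies, the states are no longer ordered. We show instead that two states can cross only once along the chain of jobs that waits for the hole.

**Lemma 10.** *At any one price, the states of a frame have $n^{O(k)}$ patterns.*

*Proof:* Renumber $S$ as $1,\dots,m$ by decreasing density, and the floor as $m+1$. For $0\le j\le m$, let $b_j$ be the last $j$-clear time not after $g$, and let $t_j$ be the first $j$-clear time not before $x$. Put $b_{m+1}=b$ and $t_{m+1}=e$. Each $b_j$ is a grid point. The intervals $[b_j,t_j]$ grow with $j$, starting from the hole, and only jobs $1,\dots,j$ run in $[b_j,t_j]$.

Call $j\le m$ a *path job* if $r_j<t_{j-1}<C_j$. In that case $t_j=C_j$. Otherwise $[b_j,t_j]=[b_{j-1},t_{j-1}]$. The floor also counts as a path job.

Let $j^*$ be the first index for which $t_{j^*}$ is a grid point. Outside $[b_{j^*},t_{j^*}]$ we have a state with a fixed hole, of a frame determined by $j^*$, $b_{j^*}$ and $t_{j^*}$. Lemma 9 bounds the number of patterns there. So we may fix $j^*\ge1$ and $t_{j^*}$, and count only the patterns inside.

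*Two sequences.* For $1\le j\le j^*$, the envelope $u$ is continuous at $t_{j-1}$. Put
$$A_j=u(t_{j-1})+d_jt_{j-1}.$$
A path job $j$ runs immediately after $t_{j-1}$, so it has $\alpha_j=A_j$. Any job $j$ released before $t_{j-1}$ has $\alpha_j\le A_j$. For $j<j^*$ we have $u(t_j)=A_j-d_jt_j$. Hence
$$u(t_j)\le u(t_{j-1})\qquad\text{and}\qquad A_{j+1}=A_j-(d_j-d_{j+1})t_j. \tag{6}$$

We claim that for two states and $j<j^*$,
$$A_j\ge A'_j\ \text{ and }\ t_{j-1}\le t'_{j-1}\quad\Longrightarrow\quad t_j\le t'_j. \tag{7}$$
Suppose that $t_j>t_j'$. Then $j$ is a path job of the first state, and $\alpha_j=A_j\ge A_j'\ge\alpha'_j$. The second state finishes $j$ by time $t'_j$. It runs $j$ only before $g$ or after $t'_{j-1}\ge t_{j-1}$. For such a time $t$, the interval from the last $(j-1)$-clear time of the first state to $t$ avoids the hole of the first state. By (b), the first state runs $j$ at time $t$, at least as fast. So it also finishes $j$ by $t'_j$, a contradiction.

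Now consider the sequence
$$t'_0-t_0,\quad A_1-A_1',\quad t'_1-t_1,\quad\dots,\quad A_{j^*}-A'_{j^*}.$$
By (6) and (7), once two consecutive terms are both nonnegative, all later terms are nonnegative. The same holds for nonpositive terms. Until then the signs alternate strictly. Hence neither $A_j-A'_j$ nor $t_j-t'_j$ can have the strict signs $+,-,+$ at three increasing indices.

Consider any $Z$ tests, each of which asks whether some $A_j$ exceeds a constant, or whether it is at least a constant. No three of these tests can have all eight outcomes. If two of them concern the same index, they are nested. If the indices are distinct, two complementary alternating outcomes would give the signs $+,-,+$. By Sauer's lemma [19], the $Z$ tests have $O(Z^2)$ joint outcomes. The same holds for tests on the $t_j$.

*The record of a state.* We record the following information.

1. The slab containing each $t_j$, for $j<j^*$.
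2. The comparisons of each $u(t_j)$, for $j<j^*$, with the $k$ levels.
3. The comparisons of each $A_j$ with $\beta\theta_l+d_jr$, for all $l$ and all grid points $r$.
4. The comparisons of each $A_j$ with the thresholds of Lemma 9, for every hole-free frame with floor $j$ whose jobs are the denser jobs of $S$ released between two grid points.
5. The comparisons of each $A_j$ with $O(n^2)$ further thresholds, defined next.

Item 5 will determine the path jobs and the points $b_j$, by induction on $j\le\min(j^*,m)$. If $r_j\ge b_{j-1}$, then $b_j=b_{j-1}$, and $j$ is a path job exactly when $r_j<t_{j-1}$. Item 1 decides this.

Otherwise consider two states with the same $b_{j-1}>r_j$. Suppose that $A_j\ge A'_j$, and that $j$ is a path job of the first. Then $\alpha_j\ge\alpha'_j$. Job $j$ is also a path job of the second state, since otherwise $C'_j\le b_{j-1}\le g$, contradicting (a).

Moreover $b_j\ge b'_j$. If not, some job $i<j$ has $r_i<b'_j<C_i$, and Lemma 7 gives $\alpha_i<\alpha'_i$. The first state works on $i$ in $[b'_j,b_{j-1}]$, contradicting Lemma 8.

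So, for each value of $b_{j-1}$, both the status of $j$ and the value of $b_j$ are monotone functions of $A_j$. They are determined by $O(n)$ thresholds. These are the thresholds of item 5.

Items 1, 3, 4 and 5 consist of $(nk)^{O(1)}$ tests, so they have $(nk)^{O(1)}$ outcomes. By (6) the heights in item 2 are monotone in $j$, so item 2 has $n^{O(k)}$ outcomes.

*The record determines the pattern.* Apart from the hole, $[b_{j^*},t_{j^*}]$ consists of the intervals $[b_j,b_{j-1}]$ and $[t_{j-1},t_j]$ for the path jobs $j\le j^*$. The first of these carries a state of a hole-free frame with floor $j$, so item 4 gives its pattern.

In the second, $j$ runs alone until $t_j$ or the next grid point, whichever comes first. Items 2 and 3 give its speeds. Any remainder is a state of a hole-free frame with floor $j$ that ends at the first grid point not before $t_j$, with the final run of $j$ cut off at $t_j$. Item 4 gives the pattern of this state. Item 2 or 3 gives the speed at the cut. ■

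### 5.3. Letting the Price Vary

**Lemma 11.** *As $\beta$ ranges over $(0,\infty)$, the optimal sum schedule has $n^{O(k\log n)}$ patterns. If $k\le2$, it has $O(n^2)$ patterns.*

*Proof:* For $k=1$ the schedule does not depend on $\beta$. Let $k=2$ and $\beta\le\beta_0$. Raise all lines, including the idle line, by $(\beta_0-\beta)\theta_2$. The result is a state of the root frame at price $\beta_0$, in which the real jobs are scheduled as before. Lemma 9 gives $O(n^2)$ patterns, however large $\beta_0$ is.

Now let $k$ be arbitrary. In an optimal schedule, the *block* of job $j$ is the interval from the last $j$-clear time not after $r_j$ to $C_j$. The block of the idle job is $[0,T]$. The ends of the block of $j$ are $j$-clear and its interior points are not. Hence any two blocks are nested or have disjoint interiors, and the jobs form an ordered tree. Each job runs in the part of its block that is not covered by the blocks of its children.

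A *cluster* consists of the subtrees of some consecutive children of a job $f$, possibly with the subtree of one job removed. Let $S$ be its set of jobs. A cluster gives a state of a frame with floor $f$. The frame extends from the start of the first child's block to the first grid point not before the end of the last child's block. Its hole is the removed block, if there is one. We call this frame and pattern the *type* of the cluster.

A frame that arises in this way is specified by two jobs and four grid points, so there are $O(n^6)$ of them. The *life* of a type is the set of prices at which its frame has a state with its pattern. By convexity, a life is an interval. By Lemma 10, each price belongs to the lives of at most $R=n^{O(k)}$ types.

*Splitting a cluster.* Every cluster can be split into $O(1)$ clusters with at most $|S|/2$ jobs each, and $O(1)$ leftover jobs.

Suppose first that nothing is removed. If some subtree in the cluster has more than $|S|/2$ jobs, let $v$ be the root of a smallest such subtree. Leave $v$ over, and let the jobs outside its subtree form one part. The subtrees of the children of $v$ each have at most $|S|/2$ jobs. So they can be divided into three consecutive groups with at most $|S|/2$ jobs each. If there is no such $v$, divide the top-level subtrees in the same way.

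Suppose next that the subtree of $v_0$ is removed. Let $v_1,v_2,\dots$ be the ancestors of $v_0$. Take the highest $v_i$ below $f$ whose subtree contains at most $|S|/2$ jobs of $S$. These jobs form one part. If $v_{i+1}\ne f$, leave $v_{i+1}$ over, and let the jobs outside its subtree form another part; there are fewer than $|S|/2$ of them. What remains are the subtrees of the left siblings and of the right siblings of $v_i$. These are two clusters with nothing removed, and we split them as before.

The type of a cluster is determined by the types of its parts and one of $n^{O(k)}$ further choices. The parts give the entries of their own jobs, and show whether each run reaches the end of its slab. A leftover job, or the floor, uses all the available time between its release and its completion that denser jobs do not use, at nonincreasing speed. So it suffices to specify:

- the frame, and the position of $x$ in the grid;
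- the position in the grid of each leftover job's completion;
- for each leftover job and for the floor, the first and last slab in which each speed is used.

*The induction.* We construct a partition of $(0,\infty)$ into intervals, some of which may be single points. After round $i\ge0$, within each interval at most $R$ types occur among clusters with at most $2^i$ jobs. Before round $0$ there is one interval, and we ignore empty clusters.

Take an interval from the previous round. By the splitting above, at most $R'=R^{O(1)}n^{O(k)}=n^{O(k)}$ types occur in it among clusters with at most $2^i$ jobs. Cut the interval at the endpoints of their lives, obtaining $O(R')$ pieces. A type that occurs in a piece is alive throughout that piece. So at most $R$ types occur in each piece.

After $O(\log n)$ rounds there are $n^{O(k\log n)}$ intervals. The cluster of all jobs has at most $R$ types in each. ■

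### 5.4. The Algorithm

*Proof of Theorem 2:* First suppose that the densities are distinct. For a pattern of the root frame, write down its linear conditions in $\beta\ge0$, the lines and the switching times. Use weak inequalities, and set the idle line equal to $\beta\theta_1$. Every solution with $\beta>0$ is an optimal schedule by Lemma 1. Linear programming finds the closed interval of prices for which there is a solution, and its endpoints have polynomial length. By uniqueness and convexity, the switching times are affine in $\beta$ on this interval. So $\mathcal E$ is affine and $\mathcal Q$ is quadratic there.

While some positive price is not covered by the intervals found so far, choose such a price of polynomial length. Compute its optimal schedule by Lemma 2, and add the interval of its pattern. Each iteration finds a new pattern, so Lemma 11 bounds the number of iterations.

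On each interval, solve the equation $\mathcal Q=\sigma\beta\mathcal E$, which has degree at most two. If it holds identically, take any positive point of the interval. By Lemma 3, the best of these solutions is optimal for the product. The candidates are quadratic algebraic numbers of polynomial length, so they can be compared exactly and approximated to any accuracy.

If some densities are equal, multiply the densities by factors in $[1,1+\eta]$ that make them distinct. This changes the objective of every schedule by a factor of at most $(1+\eta)^\sigma$. So we obtain $b$ bits of accuracy within the stated time.

It remains to make the decision exact in this case. Fix which constraints are tight in the quadratic program of Lemma 2. Its optimality conditions then become linear in $\beta$, the variables and the multipliers. Hence $V$ is piecewise quadratic, with rational coefficients and breakpoints of polynomial length. A minimizer in Lemma 3 can be taken to be a breakpoint or a root of $(\sigma+1)\beta V'(\beta)=V(\beta)$. So OPT is algebraic, with bounded degree and a defining polynomial of polynomial length. It therefore either equals the given rational or differs from it by at least $2^{-L^{O(1)}}$. Thus $b=L^{O(1)}$ suffices. ■

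## 6. Open Questions

**Question 1:** *Is the product hard when all speeds are allowed and the power is $s^3$ plus a constant?* Lemma 4 does not depend on the processor. But Lemma 6 uses the corners of a piecewise linear power function, and Section 5 uses the linearity of the optimality conditions.

**Question 2:** *Is there a quasi-polynomial algorithm when the number of speeds is part of the input?* The exponential dependence on $k$ comes from recording where the levels are crossed.

**Question 3:** *Does the three-speed problem reduce to finding a clique of logarithmic size?* Together with Theorem 1, this would make the two problems equivalent.

**Question 4:** *Does the hardness persist for unweighted jobs?* Our reduction chooses the density and the work of each job independently.
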